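# Domain Segmentation for Lipschitz Regularized IRM: Sharp Rates in the Number of Domains for One-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz regularized invariant risk minimization (LipIRM) has been tuned through its penalties, with the domains taken as given. However, domains can be made by splitting a dataset, so they are a design choice as well. We determine what this choice is worth in one-dimensional regression with $N$ samples, a smooth positive input density and heteroskedastic Gaussian noise. The ground truth ranges over a Hölder ball of order $s>2$ that stays away from zero. Over all label-independent penalties and splits into at most $E$ domains, the best worst-case squared error, integrated plus in-sample, has order
$$N^{-4/5}E^{-(2s-4)/5}+N^{-2s/(2s+1)}.$$
Thus the IRM term can lift a first-derivative regularizer from its limit $N^{-4/5}$ to the minimax rate for every such $s$. If the domains must be intervals, the same formula holds with $\min(s,3)$ in place of $s$, and no number of domains beats $N^{-6/7}$.

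## 1 Introduction

Invariant risk minimization (IRM) asks for a predictor that cannot be improved by rescaling in any training domain (Arjovsky et al. 2019). To handle data of uneven quality, Yu et al. (2022) combined it with a spatially varying gradient penalty. They called the resulting loss LipIRM and studied the choice of its coefficients in one-dimensional regression. Their notion of a domain includes groups obtained by artificial segmentation, but their optimization holds the segmentation fixed. We ask: *how accurate can LipIRM be if the same data may be split into $E$ domains, and how should they be split?*

One might expect the split to be useless, since in this model all domains share one regression function and there is no spurious feature to remove. However, the gradient penalty creates a bias, and each domain supplies one equation that this bias violates. We show that these equations can cancel the bias without increasing the order of the variance. The main difficulty is the converse. The loss is nonconvex, its minimizer is nonlinear in the labels, and both the penalty function and the domains may be arbitrarily irregular.

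Under the assumptions of Section 2, we make four contributions. (i) We find the best worst-case risk of LipIRM up to constants, jointly in $N$ and $E$. (ii) We solve the same problem for interval domains, which shows that interleaved domains are needed to exploit more than three derivatives. (iii) We give an explicit rate-optimal segmentation and penalties that use neither the input density nor the noise variances. (iv) We prove that, for this scheme, the global minimizer is unique and solves a convex problem with probability tending to one.

## 2 Preliminaries

**Data.** We observe $y_i=f_*(x_i)+\epsilon_i$ at fixed inputs $x_1\le\dots\le x_N$ in $[0,1]$. Put $\Delta=N^{-1/2}\log N$. We assume the following throughout.

1. There is a fixed smooth density $r>0$ on $[0,1]$ with $\sup_x|N^{-1}\#\{i:x_i\le x\}-\int_0^x r|\le\Delta$. For i.i.d. inputs from $r$, this holds almost surely for all large $N$.
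2. The $\epsilon_i$ are independent centered Gaussians. Their variances $\sigma_i^2$ lie between two fixed positive constants.
3. For a fixed $s>2$, $f_*$ belongs to $\mathcal F_s=\{f:\|f-2\|_{C^s}\le1\}$.

Here $\|f\|_{C^s}$ is the maximum of the sup norms of $f,\dots,f^{(\ell)}$ and the $(s-\ell)$-Hölder constant of $f^{(\ell)}$, where $\ell=\lceil s\rceil-1$. In particular $1\le f_*\le3$. A ball $\|f_*\|_{C^s}\le M$ reduces to this case by training on the labels $2+y_i/M$.

We write $\|\cdot\|$ for the $L^2[0,1]$ norm and $\langle v,w\rangle_N=N^{-1}\sum_iv(x_i)w(x_i)$, with norm $\|\cdot\|_N$. Constants in $\lesssim$ and $\asymp$ depend only on $s$, $r$ and the variance bounds. All statements are for $N$ large enough in terms of these quantities.

**LipIRM.** A *segmentation* is a partition of $\{1,\dots,N\}$ into domains $D_1,\dots,D_E$, some possibly empty. It is an *interval segmentation* if it is induced by a partition of $[0,1]$ into at most $E$ intervals. The IRM gradient of domain $e$ is
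$$g_e(f)=\frac{d}{dw}\Big|_{w=1}\frac1N\sum_{i\in D_e}(wf(x_i)-y_i)^2=\frac2N\sum_{i\in D_e}f(x_i)(f(x_i)-y_i).$$
The loss is
$$L(f)=\|f-y\|_N^2+\sum_{e=1}^E\eta_e\,g_e(f)^2+\lambda\int_0^1\rho\,(f')^2.\tag{1}$$
This is Eq. (1) of Yu et al., with samples weighted equally as in their Eq. (4). We allow any $\eta_e\ge0$, any $\lambda>0$, and any measurable $\rho$ with $0<\inf\rho\le\sup\rho<\infty$. All of these may vary with $N$. The loss is coercive and weakly lower semicontinuous on $H^1[0,1]$, and $\hat f$ denotes any measurable choice of global minimizer.

**Risk.** We use
$$\mathcal R^+(\hat f)=\mathbb E\big[\|\hat f-f_*\|^2+\|\hat f-f_*\|_N^2\big].$$
The first term is the risk $\mathcal R(\hat f)$ of Yu et al. Including the second lets us treat penalties that vary wildly between neighboring samples. Corollary 1 removes it for regular inputs and penalties.

## 3 Our Method

### 3.1 Sharp Relationship Among Risk, Sample Size and Number of Domains

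Define
$$\Psi_s(N,E)=N^{-4/5}E^{-(2s-4)/5}+N^{-2s/(2s+1)}.$$
A *scheme* is a segmentation together with $(\lambda,\rho,\eta)$. It may depend on the inputs, $r$, $s$ and the variances, but not on the labels or $f_*$.

**Theorem 1 (Arbitrary domains).** *Uniformly in $E\ge1$,*
$$\inf_{\text{schemes with }E\text{ domains}}\ \sup_{f_*\in\mathcal F_s}\mathcal R^+(\hat f)\asymp\Psi_s(N,E).$$
*The lower bound remains valid if $\lambda$ and $\eta$ are chosen after seeing the labels, and if $\hat f$ is only a stationary point of (1).*

When $\eta=0$ the segmentation is irrelevant, so the case $E=1$ shows that no Lipschitz penalty alone beats $N^{-4/5}$. With the IRM term, $E$ domains act like a factor $E^{(s-2)/2}$ on the sample size, until the minimax rate is reached. Order $N^{1/(2s+1)}$ domains are necessary and sufficient to reach it. For example, at $s=4$ the best risk has order $(NE)^{-4/5}$ up to $E=N^{1/9}$.

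**Theorem 2 (Interval domains).** *Uniformly in $E\ge1$,*
$$\inf_{\text{schemes with }E\text{ interval domains}}\ \sup_{f_*\in\mathcal F_s}\mathcal R^+(\hat f)\asymp\Psi_{\min(s,3)}(N,E).$$

For the lower bounds, we test the stationarity equation on short windows with functions adapted to $\rho$. A small error on a window forces an unlikely cancellation between signal and noise. The IRM term enters the equation through only $E$ numbers, and these cannot arrange the cancellation on most windows of a much larger independent family. Inside an interval domain there is just one such number, which we eliminate by comparing two windows. The proofs are in Appendices C and D.

### 3.2 Optimal Segmentation and Penalties

Let $k=\lceil s\rceil-2$ and $k\le E\le N^{1/(2s+1)}$. Let $B_1,\dots,B_E$ be the B-splines of degree $k-1$ on $[0,1]$ with equally spaced interior knots and $k$-fold boundary knots. They are nonnegative and sum to one. Call a segmentation *matched* if
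$$\Big|\frac1N\sum_{i:\,x_i\le x}\big(\mathbf 1\{i\in D_e\}-B_e(x_i)\big)\Big|\le\Delta\quad\text{for all }x,e.\tag{2}$$
Suppose each sample $i$ is sent independently to domain $e$ with probability $B_e(x_i)$. By Hoeffding's inequality, (2) fails with probability at most $2NE\exp(-2\log^2N)$, so matched segmentations exist. For $k=1$ this rule cuts $[0,1]$ into equal intervals. For $k\ge2$ neighboring domains interleave.

**Proposition 1.** *For a matched segmentation, take*
$$\lambda=\Big(\frac{E^{2s-4}}N\Big)^{2/5},\qquad\rho(x)=x(1-x)+N^{-1/2},\qquad\eta_e\ge N.\tag{3}$$
*Then $\sup_{f_*\in\mathcal F_s}\mathcal R^+(\hat f)\lesssim N^{-4/5}E^{-(2s-4)/5}$.*

The idea is that multipliers $a_e$ for the equations $g_e=0$ add approximately $rf_*\sum_ea_eB_e$ to the stationarity equation. This term can match the source of the bias, $\lambda(\rho f_*')'$, to accuracy $\lambda E^{2-s}$. The decay of $\rho$ at the endpoints removes the boundary bias. The proof is in Appendix B.

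Proposition 1 gives the upper bounds in both theorems. If $E>N^{1/(2s+1)}$, use only $\lfloor N^{1/(2s+1)}\rfloor$ domains. For interval domains, or when $E<k$, apply it with $\min(s,3)$ in place of $s$, noting that $\mathcal F_s\subset\mathcal F_{\min(s,3)}$.

**Discussions on Implementation.** Although (1) is quartic, it can be replaced by a convex loss. For $a\in\mathbb R^E$ let
$$Q_a(f)=\|f-y\|_N^2+\sum_ea_eg_e(f)+\lambda\int\rho\,(f')^2,$$
and put
$$\tilde L(f)=\max_{|a|_\infty\le1/4}\Big[Q_a(f)-\sum_e\frac{a_e^2}{4\eta_e}\Big].$$
Each $Q_a$ in the maximum is convex, hence so is $\tilde L$. It is the loss (1) with each $\eta_eg_e^2$ replaced by a Huber function of $g_e$.

**Proposition 2.** *In the setting of Proposition 1, with probability tending to one uniformly over $\mathcal F_s$, the losses $L$ and $\tilde L$ have the same unique minimizer.*

> **Algorithm 1: Spline Segmentation for LipIRM**
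>
> 1. Send sample $i$ to domain $e$ with probability $B_e(x_i)$. Redraw if (2) fails.
> 2. Set the penalties by (3).
> 3. Minimize the convex loss $\tilde L$.

## 4 Further Discussions

**The integrated risk alone.** The next statement is proved in Appendix E.

**Corollary 1.** *Suppose that all gaps $x_{i+1}-x_i$ lie between two fixed positive multiples of $1/N$. Restrict $\rho$ to vary by a factor of at most $2$ within each gap. Then Theorems 1 and 2 hold with $\mathcal R$ in place of $\mathcal R^+$, with constants that also depend on these multiples.*

This class of penalties still allows a freely chosen value on every gap.

**Comparison with the earlier bias formula.** As $\eta_e\to\infty$, the bias in Theorem 1 of Yu et al. tends to $\lambda(\rho f_*')'/r$. Proposition 1 gives total risk $O(\lambda^2E^{4-2s})$, which is $o(\lambda^2)$ when $E\to\infty$. Their formula therefore does not extend to this regime, and we do not use it.

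## 5 Related Work

The analysis of LipIRM descends from Wang, Du and Shen (2013) and Cao et al. (2021), who optimize a varying roughness penalty. For a first-derivative penalty their rate is $N^{-4/5}$. The failure of quadratic regularization to exploit additional smoothness is called saturation. Li, Zhang and Lin (2023) prove a saturation lower bound for ridge regression with a fixed kernel. Theirs holds at each fixed nonzero target of sufficient smoothness. Ours are worst-case bounds, but they cover every $\rho$ and an estimator that is nonlinear in the labels.

The rate $N^{-2s/(2s+1)}$ is classical (Stone 1982), and boosting also lets a low-order spline attain it (Bühlmann and Yu 2003). What is new here is the sharp dependence on the number and shape of the domains.

The closest precedent for our upper bound is energy minimization under local moment constraints. It appears in histosplines (Boneva, Kendall and Stefanov 1971) and in numerical homogenization (Owhadi 2017). Maier (2021) shows that higher-degree constraints give high-order accuracy for a second-order operator. Those constraints are linear and freely chosen, whereas ours are quadratic, noisy and tied to a partition of the sample. Our lower bound borrows the small-ball method of Mendelson (2015).

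Within IRM, the number of domains has mainly been studied as a condition for discarding spurious features (Arjovsky et al. 2019; Rosenfeld, Ravikumar and Risteski 2021). Creager, Jacobsen and Zemel (2021) construct domains for that purpose. Under covariate shift, Ahuja et al. (2021) obtain similar sample complexity bounds for IRM and empirical risk minimization. Theorem 1 gives a polynomial advantage to IRM when both carry a Lipschitz regularizer and the number of domains grows as a power of $N$.

## 6 Conclusion

In the one-dimensional model of Section 2, the segmentation determines the best convergence rate of LipIRM. The Lipschitz penalty alone cannot beat $N^{-4/5}$, interval domains cannot beat $N^{-6/7}$, and interleaved domains reach the minimax rate. We have not treated higher dimensions, classification, label-dependent choices of the segmentation or of $\rho$, or training on unshifted labels when $f_*$ has zeros.

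## Appendix A: The Stationarity Equation

Write $u=\hat f-f_*$. A vector $a\in\mathbb R^E$ also denotes the sample vector with $a_i=a_e$ for $i\in D_e$. We write $|a|$ for its Euclidean norm in $\mathbb R^E$. Differentiating (1) gives, with $\hat a_e=2\eta_eg_e(\hat f)$,
$$\big\langle\hat af_*-(1+\hat a)\epsilon+(1+2\hat a)u,\ \varphi\big\rangle_N+\lambda\int\rho\,\hat f'\varphi'=0\quad\text{for all }\varphi\in H^1.\tag{4}$$
Equivalently, $\hat f$ is a critical point of $Q_{\hat a}$.

## Appendix B: Proofs of Propositions 1 and 2

Put $h=\sqrt\lambda$ and $\delta^2=1/(Nh)$, which is the claimed rate. From (3) and the range of $E$,
$$\delta=\lambda E^{2-s},\qquad hE\le1,\qquad N^{-1/5}\le h\le N^{-1/(2s+1)}.$$
In particular $E\le N^{1/5}$, $E/N\le\delta^2$ and $\Delta\sqrt{\log N}\le\delta$.

### B.1 Norms and noise

Let $\|w\|_\lambda^2=\|w\|^2+\lambda\int\rho(w')^2$, with dual norm $\|\cdot\|_*$. Let $\|w\|_{BV}=\|w\|_\infty+\int|w'|$, which is submultiplicative. Since $\int1/\rho\lesssim\log N$, Cauchy–Schwarz gives
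$$\|w\|_{BV}\lesssim h^{-1}\sqrt{\log N}\,\|w\|_\lambda.\tag{5}$$
Assumption 1 and integration by parts give $|\langle1,w\rangle_N-\int rw|\le\Delta\|w\|_{BV}$. Apply this to $w^2$. Since $\Delta h^{-2}\log N\to0$,
$$\|w\|_N^2+\lambda\int\rho(w')^2\asymp\|w\|_\lambda^2.\tag{6}$$

Given $x$, take the interval $I$ of length $b=h\sqrt{\rho(x)}\le1/4$ that starts at $x$ and points toward $1/2$. On $I$ we have $\rho\ge\frac34\rho(x)$, so
$$w(x)^2\le\frac2b\int_Iw^2+2b\int_I(w')^2\lesssim\frac{\|w\|_\lambda^2}{h\sqrt{\rho(x)}}.$$
This bounds the dual norm of evaluation at $x$. Also $\langle1,\rho^{-1/2}\rangle_N\lesssim1+\Delta N^{1/4}\lesssim1$. By independence, for deterministic $|\beta_i|\le2$,
$$\mathbb E\|\langle\beta\epsilon,\cdot\rangle_N\|_*^2\lesssim\frac1{N^2}\sum_i\frac1{h\sqrt{\rho(x_i)}}\lesssim\delta^2.\tag{7}$$

### B.2 Splines

Write $S_c=\sum_ec_eB_e$. We use the following standard facts (de Boor 2001; DeVore and Lorentz 1993).

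- Each $B_e$ is unimodal, and $\|S_c\|^2\asymp|c|^2/E$.
- If $k\ge2$, then $\|S_c'\|\lesssim E\|S_c\|$.
- If $\|g\|_{C^{s-2}}\lesssim1$, there is $c$ with $|c|_\infty\lesssim1$ and $\|S_c-g\|_\infty\lesssim E^{2-s}$.

The superlevel sets of $B_e\mathbf 1_{[0,x]}$ are intervals. Hence Assumption 1 and (2) show that $N^{-1}\#\{i\in D_e:x_i\le x\}$ is within $3\Delta$ of $\int_0^xrB_e$. Integration by parts yields
$$\Big|\langle c,w\rangle_N-\int rS_cw\Big|\le3\Delta\,|c|_1\|w\|_{BV}.\tag{8}$$

For $k\ge2$ put $b_e=B_e$. For $k=1$ let $b_e$ be the symmetric tent of height one on the $e$-th interval. In both cases $V_c=\sum_ec_eb_e$ lies in $H^1$ and satisfies
$$S_cV_c\ge V_c^2,\qquad\|V_c\|_\infty\le|c|,\qquad\|V_c\|^2\asymp\|V_c\|_\lambda^2\asymp|c|^2/E,\qquad\|V_c'\|\lesssim\sqrt E|c|.$$
Here we used $hE\le1$. Fix a constant $\gamma>0$ with $\frac12(\min r)\|V_c\|^2\ge3\gamma|c|^2/E$. Since $\Delta E^2\to0$, (8) shows that
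$$w\ge\tfrac12\ \text{ and }\ \|wV_c\|_{BV}\lesssim\sqrt E|c|\quad\Longrightarrow\quad\langle c,wV_c\rangle_N\ge2\gamma|c|^2/E.\tag{9}$$

### B.3 Multipliers that cancel the bias

Let $q=(x(1-x)f_*')'$. Since $f_*\ge1$, the function $q/(rf_*)$ is bounded in $C^{s-2}$. So there is a deterministic $a$ with
$$|a|_\infty\lesssim\lambda,\qquad\|rf_*S_a-\lambda q\|_\infty\lesssim\delta.$$
In particular $|a|_\infty\le1/4$. Expanding $Q_a$ gives
$$Q_a(f_*+w)-Q_a(f_*)=2\ell(w)+\langle(1+2a)w,w\rangle_N+\lambda\int\rho(w')^2,\tag{10}$$
where $\ell(w)=\langle af_*-(1+a)\epsilon,w\rangle_N+\lambda\int\rho f_*'w'$. By (6), the quadratic part is $\asymp\|w\|_\lambda^2$. Moreover,
$$\int\rho f_*'w'=-\int qw+N^{-1/2}\int f_*'w'.\tag{11}$$
By (8), (11) and (5), the deterministic part of $\ell(w)$ is bounded in absolute value by a constant times
$$\delta\|w\|+\lambda(\Delta E+N^{-1/2})\|w\|_{BV}\lesssim\delta\|w\|_\lambda.$$
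Together with (7), this gives $\mathbb E\|\ell\|_*^2\lesssim\delta^2$.

### B.4 A nearby function with zero IRM penalty

Define
$$Z_e=\frac1N\sum_{i\in D_e}f_*(x_i)\epsilon_i,\qquad\Gamma_{ee'}=\frac1N\sum_{i\in D_e}b_{e'}(x_i)\epsilon_i.$$
Then $\mathbb E|Z|^2\lesssim1/N$. Let $\Omega$ be the event that $|Z|\le\gamma/(2E)$ and $\|\Gamma\|_F\le\gamma/E$. Every entry of $Z$ and $\Gamma$ is centered Gaussian with variance $\lesssim1/N$. A union bound at level $\gamma/(2E^2)$ shows that $\mathbb P(\Omega^c)$ decays faster than any power of $N$.

On $\Omega$, for $|c|\le1/2$, apply (9) with $w=f_*+V_c$ to get
$$\tfrac12\sum_ec_eg_e(f_*+V_c)=\langle c,(f_*+V_c)V_c\rangle_N-c\cdot Z-c^\top\Gamma c\ \ge\ \frac{\gamma|c|^2}E-|c||Z|.$$
The right side vanishes on the sphere $|c|=E|Z|/\gamma\le1/2$. A continuous field $\Phi$ with $c\cdot\Phi(c)\ge0$ on a sphere about the origin has a zero in the enclosed ball (Evans 2010, §9.1). If $Z=0$, take $c=0$. Thus on $\Omega$ there is $v=V_c$ with
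$$g_e(f_*+v)=0\ \text{ for all }e,\qquad\|v\|_\lambda^2\lesssim E|Z|^2.$$

### B.5 Proof of Proposition 1

Since $\eta t^2\ge at-a^2/(4\eta)$, on $\Omega$ we have
$$Q_a(\hat f)-\sum_e\frac{a_e^2}{4\eta_e}\le L(\hat f)\le L(f_*+v)=Q_a(f_*+v).$$
The sum is at most $E/N\le\delta^2$. Apply (10) to both sides and absorb the term $2\|\ell\|_*\|u\|_\lambda$. This gives
$$\|u\|_\lambda^2\lesssim\|\ell\|_*^2+E|Z|^2+\delta^2,$$
and the right side has expectation $\lesssim\delta^2$.

Off $\Omega$, the inequality $L(\hat f)\le L(0)$ and (6) give $\|u\|_\lambda^2\lesssim1+\|y\|_N^2$. By Cauchy–Schwarz this event contributes $o(1/N)$. Hence $\mathbb E\|u\|_\lambda^2\lesssim\delta^2$, and (6) finishes the proof. ∎

### B.6 Proof of Proposition 2

By (5) and $\delta\le h^2$, we have $\|u\|_{BV}=O_P(h\sqrt{\log N})$. We may therefore work on $\Omega\cap\{\|u\|_{BV}\le1/4\}$.

Take $\varphi=V_{\hat a}$ in (4). By (9) with $w=f_*+2u$, the terms $\langle\hat a(f_*+2u-\epsilon),V_{\hat a}\rangle_N$ total at least $\gamma|\hat a|^2/E$. Bounding the remaining terms with (6) and (11) gives
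$$\frac{|\hat a|^2}E\lesssim\big(\|u\|_\lambda+\|\langle\epsilon,\cdot\rangle_N\|_*+\lambda\big)\frac{|\hat a|}{\sqrt E}.$$
So $|\hat a|=O_P(\sqrt E\lambda)=O_P(h^{3/2})$, and $|\hat a|_\infty\le1/4$ with probability tending to one.

On that event $Q_{\hat a}$ is strictly convex, and by (4) its unique minimizer is $\hat f$. Finally,
$$L\ge\tilde L\ge Q_{\hat a}-\sum_e\frac{\hat a_e^2}{4\eta_e},$$
with equality throughout at $\hat f$. So $\hat f$ uniquely minimizes both losses. ∎

## Appendix C: The Lower Bound in Theorem 1

In Appendices C and D we draw $f=f_*$ from a prior on $\mathcal F_s$, and expectations include this draw. For a random variable $W$ write $\|W\|_2=(\mathbb EW^2)^{1/2}$.

Let $W$ be a polynomial of degree at most three in independent Gaussians and uniform signs. Hypercontractivity gives $\mathbb EW^4\le9^3\|W\|_2^4$ (O'Donnell 2014, Chapters 9 and 11). The Paley–Zygmund inequality then gives
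$$\mathbb P\big(W^2\ge\tfrac12\mathbb EW^2\big)\ge p_0:=1/2916.\tag{12}$$

### C.1 Windows

Let $h\ge N^{-1/5}/64$, to be chosen, and put $n=Nh$. For $t\in[2h,1-2h]$, the *window* at $t$ is $(t-2h,t+2h)$.

Let $\psi\in H^1$ equal $1$ on $[t-h,t+h]$, vanish outside the window, and have $\rho\psi'$ constant on each of the two remaining intervals. Then $0\le\psi\le1$. Write $\psi_i=\psi(x_i)$, and likewise $f_i$ and $u_i$. By Assumption 1, the window contains $\asymp n$ samples, and $\sum\psi_i\asymp\sum\psi_i^2\asymp n$.

Set
$$\kappa_-=N\Big/\int_{t-2h}^{t-h}\rho^{-1},\qquad\kappa_+=N\Big/\int_{t+h}^{t+2h}\rho^{-1},\qquad\kappa=\kappa_-+\kappa_+.$$
Then
$$\Lambda(w):=N\int\rho w'\psi'=\kappa_-[w(t-h)-w(t-2h)]-\kappa_+[w(t+2h)-w(t+h)].$$
In particular,
$$\Lambda(1)=0,\qquad\Lambda\big((x-t)^2\big)=-3h^2\kappa.\tag{13}$$

Define the local error $d_t\ge0$ by
$$d_t^2=\frac1n\sum_{|x_i-t|\le10h}u_i^2+\sum_{j=\pm1,\pm2}u(t+jh)^2.$$
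It satisfies
$$\int_{2h}^{1-2h}d_t^2\,dt\le20\big(\|u\|_N^2+\|u\|^2\big).\tag{14}$$

For $a\in\mathbb R^E$ and $\lambda>0$, define $T$ and $A>0$ by
$$T(a,\lambda)=\sum_i\psi_i[a_if_i-(1+a_i)\epsilon_i]+\lambda\Lambda(f),$$
$$A(a,\lambda)^2=n\sum_i\psi_i^2[1+(1+a_i)^2]+\lambda^2\kappa^2.$$
Equation (4) with $\varphi=\psi$ says that $T(\hat a,\lambda)=-\sum\psi_i(1+2\hat a_i)u_i-\lambda\Lambda(u)$. Since $(1+2a_i)^2\le5[1+(1+a_i)^2]$, Cauchy–Schwarz gives, for every outcome,
$$T(\hat a,\lambda)^2\le5A(\hat a,\lambda)^2d_t^2.\tag{15}$$

### C.2 The prior

Let $K=C_0E$, where the absolute integer $C_0$ is fixed in C.4. Let $h=(K^{2s-4}/N)^{1/5}$, so that $K^{s-2}/h^2=\sqrt n$.

If $hK>1/16$, then $E\gtrsim N^{1/(2s+1)}$ and $\Psi_s\asymp N^{-2s/(2s+1)}$. This is a lower bound for every estimator. Indeed, add to the constant $2$ a total of $m=\lceil N^{1/(2s+1)}\rceil$ disjoint signed bumps of width $1/m$, with height a small multiple of $m^{-s}$. Flipping one sign costs Kullback–Leibler divergence $\lesssim Nm^{-2s-1}\le1$. Assouad's lemma (Tsybakov 2009, §2.7) gives risk $\gtrsim m^{-2s}$.

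Now assume $hK\le1/16$. Divide $[0,1]$ into $K$ equal blocks with centers $t_j$, and put $z_j=K(x-t_j)$. Fix a smooth $\chi$ supported in $(-1/2,1/2)$ that equals one on $[-1/4,1/4]$. With independent uniform signs $\theta_{jl}$, let
$$f=2+c_1K^{-s}\sum_{j=1}^K\chi(z_j)\,(\theta_{j0}+\theta_{j1}z_j+\theta_{j2}z_j^2).$$
For small $c_1=c_1(s)$ this lies in $\mathcal F_s$. Fix $|\tau|\le1/(8K)$. On the window at $t=t_j+\tau$ we have $\chi(z_j)=1$.

### C.3 One window and fixed multipliers

We claim that for every deterministic $(a,\lambda)$,
$$A(a,\lambda)^2\lesssim n\,\mathbb ET(a,\lambda)^2,\tag{16}$$
with a constant independent of $C_0$.

Put $J(p)=\sum\psi_ia_ip(x_i)+\lambda\Lambda(p)$. By independence,
$$\mathbb ET^2=4\Big(\sum\psi_ia_i\Big)^2+c_1^2K^{-2s}\sum_{l=0}^2J(z_j^l)^2+\sum\psi_i^2(1+a_i)^2\sigma_i^2.$$
The last term and Cauchy–Schwarz give $\sum\psi_i|1+a_i|\lesssim\sqrt n\|T\|_2$. Using the first term as well,
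$$n\lesssim\sum\psi_i\le\sum\psi_i|1+a_i|+\Big|\sum\psi_ia_i\Big|\lesssim\sqrt n\|T\|_2.$$
Hence $n\lesssim\mathbb ET^2$, and the first summand of $A^2$ is $\lesssim n\mathbb ET^2$. It also follows that $\sum\psi_i|a_i|\lesssim\sqrt n\|T\|_2$.

Next take $p=(x-t)^2=K^{-2}(z_j-K\tau)^2$. The middle term of $\mathbb ET^2$ gives $|J(p)|\lesssim K^{s-2}\|T\|_2$. By (13),
$$3h^2\lambda\kappa\le|J(p)|+4h^2\sum\psi_i|a_i|\lesssim h^2\sqrt n\|T\|_2.$$
This proves (16).

### C.4 Uniformity over the multipliers

Let $T_j,A_j$ refer to the window at $t_j+\tau$. By (12) and (16), there is a constant $c_2>0$ such that the indicator
$$I_j(a,\lambda)=\mathbf 1\{T_j^2\ge c_2A_j^2/n\}$$
has mean at least $p_0$ for every $(a,\lambda)$. The random functions $I_1,\dots,I_K$ are independent, because they use the signs and noise of different blocks.

For each outcome, $T_j^2-c_2A_j^2/n$ is a polynomial of degree at most two in the $m=E+1$ variables $(a,\lambda)$. By Warren's bound (see Goldberg and Jerrum 1995), $K\ge m$ such polynomials have at most $(44K/m)^m$ sign patterns, with zero counted as a sign. Symmetrization and the maximal inequality for finitely many Rademacher sums give
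$$\mathbb E\sup_{a,\lambda}\frac1K\sum_j(\mathbb EI_j-I_j)\le2\sqrt{\frac{2m\log(44K/m)}K}\le\frac{p_0}2$$
for a large absolute $C_0$. Here the supremum is over rational parameters. Each $I_j$ is upper semicontinuous, so the infimum of $\sum_jI_j$ over rational parameters equals that over real ones. Therefore
$$\mathbb E\inf_{a,\lambda}\sum_jI_j(a,\lambda)\ge p_0K/2.$$

This bound applies to the realized $(\hat a,\lambda)$, however it depends on the labels. By (15), $I_j(\hat a,\lambda)=1$ implies $d_{t_j+\tau}^2\ge c_2/(5n)$. So $\mathbb E\sum_jd_{t_j+\tau}^2\gtrsim K/n$. Integrating over $|\tau|\le1/(8K)$ and using (14), the average risk is
$$\gtrsim1/n=N^{-4/5}K^{-(2s-4)/5}\asymp\Psi_s(N,E).\qquad∎$$

## Appendix D: The Lower Bound in Theorem 2

For $s\le3$ the bound follows from Theorem 1, so let $s>3$. Put $E_0=\min(E,N^{1/7})$. We must show that the risk is $\gtrsim N^{-4/5}E_0^{-2/5}\asymp\Psi_3(N,E)$.

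Use the prior $f=2+c_1\sum_{l=0}^3\theta_lx^l$, with independent uniform signs and a small constant $c_1$. Here $\lambda$ and $\eta$ are deterministic. Call an interval of the segmentation *long* if its length is at least $1/(2E_0)$, and *short* otherwise.

### D.1 The long intervals have total length at least 1/4

Take $b=1/(8E_0)$ and $h=(E_0^2/N)^{1/5}/64\le b/8$. Then
$$h^4b^2\asymp1/n\asymp N^{-4/5}E_0^{-2/5}.$$
Since $b+4h$ is less than half the length of any long interval, the set of $t$ for which $[t-2h,t+b+2h]$ lies in one interval has measure at least $1/8$. Fix such a $t$. Use indices $1,2$ for the disjoint windows at $t$ and $t+b$, and let $\alpha$ be their common multiplier $\hat a_e$.

For $j=1,2$, put $\mu_j(p)=\sum_i\psi_{j,i}\,p(x_i)$ and $\xi_j=\sum_i\psi_{j,i}\,\epsilon_i$. Then
$$T_j(\hat a,\lambda)=\alpha U_j+Y_j,\qquad U_j=\mu_j(f)-\xi_j,\qquad Y_j=\lambda\Lambda_j(f)-\xi_j.$$
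The combination $W=U_1T_2-U_2T_1$ does not involve $\alpha$:
$$W=\lambda[\mu_1(f)\Lambda_2(f)-\mu_2(f)\Lambda_1(f)]+\xi_1[\mu_2(f)-\lambda\Lambda_2(f)]-\xi_2[\mu_1(f)-\lambda\Lambda_1(f)].$$

**Second moment of $W$.** The three summands are orthogonal. The second has second moment $\gtrsim n^3$, because $\mathbb E\xi_1^2\asymp n$ and its bracket has mean $2\mu_2(1)\asymp n$.

The part of the first summand that is odd in $\theta$ equals $2c_1\lambda\sum_l\theta_lJ(x^l)$, where now $J(p)=\mu_1(1)\Lambda_2(p)-\mu_2(1)\Lambda_1(p)$. So $\|W\|_2\gtrsim\lambda|J(p)|$ for every cubic $p$ with bounded coefficients.

Let $P(z)=[p(z+h/2)-p(z-h/2)]/h$, and let $z_1<\dots<z_4$ be the points $t\pm3h/2$ and $t+b\pm3h/2$. Then
$$J(p)/h=\mu_2(1)\big[\kappa_{1,+}P(z_2)-\kappa_{1,-}P(z_1)\big]+\mu_1(1)\big[\kappa_{2,-}P(z_3)-\kappa_{2,+}P(z_4)\big].$$
Since $P=p'+h^2p'''/24$, both of the following choices arise from cubics with bounded coefficients.

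- $P=(z-z_2)(z-z_3)$ equals $3hb$ at $z_1$ and $z_4$, giving $|J(p)|\asymp nh^2b\,(\kappa_{1,-}+\kappa_{2,+})$.
- $P=(z-z_1)(z-z_4)$ equals $-3hb$ at $z_2$ and $z_3$, giving $|J(p)|\asymp nh^2b\,(\kappa_{1,+}+\kappa_{2,-})$.

With $\Xi=n+\lambda\kappa_1+\lambda\kappa_2$, we conclude that $\|W\|_2\gtrsim\sqrt n\,\Xi$.

**From $W$ to the error.** By (12) and Chebyshev's inequality, with probability at least $p_0/2$ we have $|W|\gtrsim\sqrt n\,\Xi$ and $|\xi_j|\le\mu_j(1)/2$ for both $j$. On this event $U_j\asymp n$ and $|Y_j|\lesssim\Xi$. By (15), $|T_j|\lesssim(n|\alpha|+\Xi)d$, where $d=d_t+d_{t+b}$. Hence
$$n|\alpha|\lesssim|T_1|+|Y_1|\lesssim(n|\alpha|+\Xi)d+\Xi.$$
Either $d$ exceeds a positive constant, or this forces $n|\alpha|\lesssim\Xi$. In the latter case $|W|\lesssim n\Xi d$. In both cases $d\gtrsim n^{-1/2}$. Integrating over $t$ and using (14) gives risk $\gtrsim1/n$, as required.

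### D.2 The long intervals have total length less than 1/4

The short intervals now cover more than $3/4$. So $E>E_0$, and hence $E_0=N^{1/7}$. Take $h=1/(16E_0)$. Then $n\asymp N^{6/7}$ and $h^{-2}\lesssim\sqrt n$, and an interval is long exactly when its length is at least $8h$.

The centers of windows that meet a long interval have measure at most $3/8$. So a set of $t\in[2h,1-2h]$ of measure at least $1/2$ has windows that meet only short intervals. Fix such a $t$. All sums over $e$ below are over the nonempty domains whose intervals meet its window. Their samples lie within $10h$ of $t$, so there are $\lesssim n$ such domains.

Put $N_e=|D_e|$, $m_e=\sum_{D_e}\psi_i$ and $\omega_e=4\eta_e/N$. Define
$$G_e(u)=\sum_{D_e}(f_i+u_i)(u_i-\epsilon_i),\qquad H_e(u)=\sum_{D_e}\psi_i(f_i+2u_i-\epsilon_i).$$
Since $\hat a_e=\omega_eG_e(u)$, equation (4) reads
$$\sum_i\psi_i(u_i-\epsilon_i)+\sum_e\omega_eG_e(u)H_e(u)+\lambda\Lambda(f+u)=0.\tag{17}$$
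Let $W$ be the left side with $u$ replaced by $0$. It is a polynomial of degree at most three in $(\theta,\epsilon)$.

**Second moment of $W$.** The part of $W$ that is odd in $\epsilon$ is
$$-\sum_e\sum_{i\in D_e}\epsilon_i\Big(\psi_i+\omega_ef_i\sum_{j\in D_e}\psi_jf_j\Big).$$
Both terms in the bracket are nonnegative, and $f\ge1$. Therefore
$$n+\sum_e\omega_e^2N_em_e^2\lesssim\mathbb EW^2.\tag{18}$$
Also $\mathbb E[W\mid\theta]=J(f)$, where now $J(p)=\sum_e\omega_e\sum_{D_e}\sigma_i^2\psi_ip(x_i)+\lambda\Lambda(p)$. Hence $|J((x-t)^2)|\lesssim\|W\|_2$. By (13), Cauchy–Schwarz and (18),
$$\lambda\kappa\lesssim h^{-2}\|W\|_2+\sum_e\omega_em_e\lesssim\sqrt n\,\|W\|_2.\tag{19}$$

**From $W$ to the error.** Suppose that $nd_t^2\le1$. Let $|\cdot|_e$ denote the Euclidean norm over $D_e$. Then $\sum_e|u|_e^2\le nd_t^2$, so $|u_i|\le1$ on these domains, and
$$|G_e(u)-G_e(0)|\le|u|_e\,(4\sqrt{N_e}+|\epsilon|_e),\qquad|H_e(u)-H_e(0)|\le2m_e|u|_e.$$
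Thus $|G_e(u)H_e(u)-G_e(0)H_e(0)|\le|u|_eX_e$, where
$$X_e=(4\sqrt{N_e}+|\epsilon|_e)\sum_{D_e}\psi_i(5+|\epsilon_i|)+2m_e|G_e(0)|.$$
Gaussian fourth moments give $\mathbb EX_e^2\lesssim N_em_e^2$. Subtracting (17) from $W$ yields
$$|W|\le\sqrt n\,d_t\,X,\qquad X=\Big(\sum\psi_i^2\Big)^{1/2}+\Big(\sum_e\omega_e^2X_e^2\Big)^{1/2}+\frac{\sqrt2\lambda\kappa}{\sqrt n}.$$
By (18) and (19), $\|X\|_2\lesssim\|W\|_2$. By (12) and Markov's inequality, $|W|\gtrsim X$ with probability at least $p_0/2$. On that event either $nd_t^2>1$ or the last display applies, so $nd_t^2\gtrsim1$. Integrating over $t$ and using (14) gives risk $\gtrsim1/n\asymp N^{-6/7}$. ∎

## Appendix E: Proof of Corollary 1

The penalty in (3) satisfies the restriction for large $N$, so the upper bounds persist.

For the lower bounds, let $I$ be a gap with endpoint $x_i$. By (4), $\rho\hat f'$ is constant on $I$. Hence $w=\hat f-f_*(x_i)$ is either constant on $I$, or monotone with $|w'|$ varying by a factor of at most $2$. Let $w_0=u_i$ and $w_1$ be its endpoint values. A change of variables in the monotone case, and direct evaluation in the constant case, give
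$$\int_Iw^2\ge\frac{|I|}2\cdot\frac{w_0^2+w_0w_1+w_1^2}3\ge\frac{|I|}8u_i^2.$$
Also $|w-u|\le|I|$ on $I$, since $|f_*'|\le1$. Summing over $i$ gives $\|u\|_N^2\lesssim\|u\|^2+N^{-2}$. Thus $\mathcal R^+\lesssim\mathcal R+N^{-2}$. Both rates are at least $1/N$, so the term $N^{-2}$ is negligible. ∎
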